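# Hadamard Functions Can Need Far Fewer Perceptrons than Their Variation, Even in a Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $m\times m$ Hadamard matrix induces a function on a product of two $m$-point subsets of $\mathbb R^d$. One-hidden-layer perceptron networks computing it are known to need output weights of total size $\Omega(\sqrt m/\log m)$. It is investigated whether this bound also holds for the number of units. It does for $d\le 2$, but it fails by a power of $m$ in a fixed, sufficiently large dimension. On suitably chosen points, pseudo-noise matrices are represented exactly by $O(m^{0.378})$ perceptrons, and they are signs of networks with $O(m^{0.322})$ perceptrons. The points are constructed using class field towers, and the first exponent comes from a sparse factorization due to Ye. On the whole Boolean cube, a particular Hadamard function is shown to be the sign of a network with $O(m^{0.493})$ perceptrons.

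## 1 Introduction

Lower bounds based on variational norms have the form of an alternative: a network has many units or it has large output weights. Kůrková [16, 17] obtained such a bound for concrete functions. Assign points $x_1,\dots,x_m\in\mathbb R^d$ to the rows of a Hadamard matrix $M$ and points $y_1,\dots,y_m\in\mathbb R^d$ to its columns, and put $f_M(x_i,y_j):=M_{i,j}$. By [16, Theorem 5], the output weights of every one-hidden-layer perceptron network representing $f_M$ satisfy

$$\sum_i|w_i|=\Omega(\sqrt m/\log m),\tag{1}$$

whatever the points and the dimension are. Her main examples are pseudo-noise matrices and functions on Boolean cubes. The proof also applies to networks $g$ with $f_Mg\ge1$.

The order $\sqrt m$ is familiar from threshold circuits. On a Boolean cube, a network with the sign $f_M$ needs $\sqrt m/(\log m)^{O(1)}$ units if its output weights [14] or its input weights [12] are integers bounded polynomially in the dimension. With unrestricted weights, Amano [4] computed the inner product mod 2 as the sign of a network with about $m^{0.75}$ units. For exact representations of that function, Tomar [21] derived a lower bound with a smaller exponent than in (1) from bounds on depth-two linear circuits. In such circuits, unbounded coefficients are known to save a power of $m$ [1, 2, 25]. Routine hashing converts them into perceptron networks, but it needs an input dimension growing with $m$.

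In this paper, we show that (1) cannot be strengthened to a bound on the number of units, even when the dimension is fixed. Our main tool is a reduction of Kronecker powers to a bounded dimension, at the cost of a factor $m^{\varepsilon}$ in the number of units. It gives the following results.

- In a fixed dimension, on suitable points, pseudo-noise matrices are represented exactly by $O(m^{0.378})$ perceptrons. More precisely, the infimum of the exponents attainable in bounded dimensions equals the exponent of sparse factorizations of Sylvester-Hadamard matrices. The numerical value is taken from [25].
- If only the sign of the output has to be correct, then $O(m^{0.322})$ perceptrons suffice, again on suitable points in a fixed dimension.

We complement these results in two ways. For $d\le2$, at least $\sqrt m/60$ units are necessary regardless of the weights. On the whole Boolean cube, a concrete Hadamard function is the sign of a network with $O(m^{0.493})$ perceptrons. So the restrictions on weights in the bounds from [12, 14] cannot both be dropped for general Hadamard matrices. We know of no earlier networks with $m^{1/2-\Omega(1)}$ units for a Hadamard function, either in a bounded dimension or on a whole cube.

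Section 2 introduces notation. Section 3 studies the role of the dimension. Section 4 treats pseudo-noise matrices and Section 5 the Boolean cube. Section 6 discusses what remains open.

## 2 Preliminaries

A *placement in dimension $d$* of a real matrix $B$ assigns distinct points $x_u\in\mathbb R^d$ to its rows and distinct points $y_v\in\mathbb R^d$ to its columns. It induces the function $f_B(x_u,y_v):=B_{u,v}$ on $X:=\{x_u\}\times\{y_v\}\subset\mathbb R^{2d}$. A *perceptron* is a function $\operatorname{sgn}\ell$ on $X$, where $\ell$ is affine and $\operatorname{sgn}(0)=1$. A *network with $n$ units* is a real linear combination of $n$ perceptrons. A network $g$ *represents* $f$ if $g=f$ on $X$, and it *classifies* $f$ if $fg>0$ on $X$.

We write $[\,\cdot\,]$ for the indicator of a condition. An *equality matrix* has the form $E_{u,v}=[\phi(u)=\psi(v)]$ for some maps $\phi,\psi$ (see, e.g., [24]).

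The *Sylvester-Hadamard matrix* $S_k$ has entries $(-1)^{u\cdot v}$, where $u,v\in\{0,1\}^k$. Thus $S_k^{\otimes N}=S_{kN}$, and $S_k$ is a submatrix of $S_{k+1}$.

A *pseudo-noise matrix* of order $2^k$ is formed from the cyclic shifts of a $k$-th order binary linear recurring sequence with minimal period $2^k-1$. A zero row and a zero column are added, and each entry $a$ is replaced with $(-1)^a$. The states of the recurrence run through all nonzero vectors of $\mathbb F_2^k$, and the shifts are all the nonzero linear functionals of the state. So, as is well known, this matrix is $S_k$ with permuted rows and columns.

A *flat* is the set of points of $X$ satisfying a system of affine equations. As $X$ is finite, a generic linear combination $\ell$ of these equations vanishes at no other point of $X$. So the indicator of a flat is a network with two units:

$$[\ell=0]=\tfrac12\bigl(\operatorname{sgn}\ell+\operatorname{sgn}(-\ell)\bigr).\tag{2}$$

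The following lemma is the standard simulation of decision lists (see, e.g., [7]).

**Lemma 1.** *Let $f:X\to\{-1,1\}$ and let $A_1,\dots,A_r$ be flats such that $f$ is constant on each set $A_i\setminus(A_1\cup\dots\cup A_{i-1})$. If a network $g$ with $n$ units satisfies $fg>0$ outside $\bigcup_iA_i$, then $f$ is classified by a network with $n+2r$ units.*

**Proof.** Let $\epsilon_i\in\{-1,1\}$ be the constant value on the $i$-th set and let $T>\max|g|$. Take $g+T\sum_i2^{r-i}\epsilon_i1_{A_i}$. At a point of $\bigcup_i A_i$, the term of the first flat containing it outweighs all the other terms together. □

## 3 Model Complexity and Input Dimension

In very small dimensions, large weights do not help. We use Haussler's packing theorem [15]: if a subset of $\{-1,1\}^s$ has VC-dimension at most $d$ and any two of its elements differ in at least $t\geq 1$ positions, then it has at most $e(d+1)(2es/t)^d$ elements.

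**Theorem 2.** *Let $M$ be a Hadamard matrix of order $m\ge2$ with any placement in dimension $d$. Then every network classifying $f_M$ has at least $m^{1/d}/60$ units.*

**Proof.** Let $g_1,\dots,g_n$ be the units. To $x\in\mathbb R^d$ assign the vector $(g_l(x,y_v))_{l,v}\in\{-1,1\}^{nm}$. Its coordinates are signs of affine functions of $x$. Any $d+1$ such functions have a nontrivial linear combination which is constant, and this excludes one sign pattern. So these vectors form a set of VC-dimension at most $d$.

Two rows of $M$ differ in $m/2$ columns, and in each such column some unit distinguishes them. Hence $m\le e(d+1)(4en)^d\le(8e^2n)^d$, and $8e^2<60$. □

We now show that for Kronecker powers, bounded dimensions are almost as good as unbounded ones. The task is to test many equations at once by a few parallel hyperplanes. We do it by Chinese remaindering in a number field of large degree, regarded as a subset of the real line.

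Chinese remaindering was used to reduce dimensions of orthogonality problems by Williams [23] and Chen [8]. Class field towers with split primes were used for codes by Lenstra [18] and Guruswami [13]. The idea of bringing fields of large degree into a fixed dimension appears in the construction of sets with many unit distances [19] and, for orthogonality problems, in [20].

We need the Golod-Shafarevich criterion with prescribed splitting (see [22]). Let $F$ be a number field and $T$ a finite set of its prime ideals. Let $\mathrm{Cl}_T$ be the class group modulo the classes of $T$, let $U_T$ be the group of $T$-units, and write $\operatorname{rk}A:=\dim_{\mathbb F_2}A/A^2$. If

$$\operatorname{rk}\mathrm{Cl}_T\ge2+2\sqrt{\operatorname{rk}U_T+1},$$

then $F$ has an infinite Galois pro-2 extension which is unramified at all places, including the infinite ones, and in which $T$ splits completely. The next lemma is a standard consequence. It is essential that $\Delta$ does not depend on $p$.

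**Lemma 3.** *There are absolute constants $a\in\mathbb N$ and $\Delta\ge1$ with the following property. For every prime $p\equiv1\pmod a$ and every $\nu\in\{2,4,8,\dots\}$, there is a totally real field of degree $\nu$ and discriminant $\Delta^\nu$ in which $p$ splits completely.*

**Proof.** Let $\Pi$ be the product of the first twenty primes. The field $F:=\mathbb Q(\sqrt\Pi)$ has discriminant $a:=4\Pi$, and each prime $p\equiv1\pmod a$ splits in it. Let $T$ consist of the two ideals above $p$.

By genus theory, the class group has 2-rank at least 18, so $\operatorname{rk}\mathrm{Cl}_T\ge16$. By the unit theorem, $\operatorname{rk}U_T=4$. Thus the criterion applies.

An infinite pro-2 group has open subgroups of every index $2^i$, so the extension has a subfield of degree $\nu/2$ over $F$. Being unramified over $F$, this subfield is totally real and has discriminant $a^{\nu/2}$. Put $\Delta:=\sqrt a$. □

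In the next proposition, the dimension does not depend on the number $h$ of equations, and the cost of an equation depends on $p$ only through $\log p$.

**Proposition 4.** *Let $p\equiv1\pmod a$ be a prime, let $b,h$ be positive integers, and let $d:=b(\lceil\log_2p\rceil+1)$. There exist an injective map $\Phi:(\mathbb F_p^b)^h\to\mathbb R^d$ and a set $V\subset\mathbb R$ with $\operatorname{card}V\le(5\Delta^2d)^{2h}$ with the following property. For every $\omega\in(\mathbb F_p^b)^h$ there is $w\in\mathbb R^d$ such that for all $\xi,\eta\in(\mathbb F_p^b)^h$,*

$$\omega_j\cdot\xi_j=\omega_j\cdot\eta_j\ \text{ for all } j=1,\dots,h\quad\Longleftrightarrow\quad w\cdot(\Phi(\xi)-\Phi(\eta))\in V.$$

**Proof.** Take a field $K\subset\mathbb R$ from Lemma 3 with $h\le\nu\le2h$. Let $\mathcal O$ be its ring of integers and $\iota_1,\dots,\iota_\nu$ its real embeddings, which make $\mathcal O$ a lattice in $\mathbb R^\nu$. Put

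$$\|\alpha\|_1:=\frac1\nu\sum_i|\iota_i\alpha|,\qquad\|\alpha\|_2:=\Bigl(\frac1\nu\sum_i|\iota_i\alpha|^2\Bigr)^{1/2}.$$

Then $\|\alpha\beta\|_1\le\|\alpha\|_2\|\beta\|_2$ and $|N_{K/\mathbb Q}(\alpha)|^{1/\nu}\le\|\alpha\|_1\le\|\alpha\|_2$. We use two facts.

(a) *At most $(2R+1)^\nu$ elements of $\mathcal O$ satisfy $\|\alpha\|_1\le R$.* Indeed, nonzero integers have $\|\alpha\|_1\ge1$. So the open balls of radius $1/2$ around these elements are disjoint, and we compare volumes.

(b) *For every positive integer $c$, each class of $\mathcal O/c\mathcal O$ contains an element with $\|\alpha\|_2\le c\Delta/2$.* We argue as in [6]. The dual lattice of $\mathcal O$ is the inverse different. Its nonzero elements have field norms of absolute value at least $\Delta^{-\nu}$, hence Euclidean lengths at least $\sqrt\nu/\Delta$. By Banaszczyk's theorem [5], the covering radius of a lattice in $\mathbb R^\nu$ times the length of the shortest nonzero dual vector is at most $\nu/2$. So $c\mathcal O$ has Euclidean covering radius at most $c\sqrt\nu\Delta/2$, which gives (b).

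Let $g:=\lceil\log_2p\rceil$. We expand each class of $\mathcal O/p\mathcal O$ into binary digits. Choose its representative $\alpha_0$ with $\|\alpha_0\|_2\le p\Delta/2$. For $0\le l<g$, choose $z_l\equiv\alpha_l\pmod{2\mathcal O}$ with $\|z_l\|_2\le\Delta$ and put $\alpha_{l+1}:=(\alpha_l-z_l)/2$. By induction, $\|\alpha_l\|_2\le2^{-l}p\Delta/2+\Delta$. With $z_g:=\alpha_g$ we get

$$\alpha_0=\sum_{l=0}^g2^lz_l,\qquad z_l\in\mathcal O,\quad\|z_l\|_2\le2\Delta.$$

As $p$ splits completely, $\mathcal O/p\mathcal O\cong\mathbb F_p^\nu$ as rings. For $i=1,\dots,b$, the $i$-th coordinates of $\xi_1,\dots,\xi_h$, padded with zeros, form an element $\hat\xi_i\in\mathcal O/p\mathcal O$. The $h$ equations in the statement are equivalent to the single equation

$$\sum_{i=1}^b\hat\omega_i(\hat\xi_i-\hat\eta_i)=0\quad\text{in }\mathcal O/p\mathcal O.\tag{3}$$

Let $\Phi(\xi)\in\mathcal O^d\subset\mathbb R^d$ list the digits $z_{i,l}$ of all the $\hat\xi_i$. The digits determine $\xi$, so $\Phi$ is injective. By (b), choose $w_{i,l}$ in the class $2^l\hat\omega_i$ with $\|w_{i,l}\|_2\le p\Delta/2$.

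The number $\gamma:=w\cdot(\Phi(\xi)-\Phi(\eta))$ lies in $\mathcal O$, and its class modulo $p$ is the left side of (3). Moreover,

$$\|\gamma\|_1\le d\cdot\frac{p\Delta}2\cdot4\Delta=2\Delta^2dp.$$

So (3) holds if and only if $\gamma$ belongs to $V:=\{p\alpha\mid\alpha\in\mathcal O,\ \|\alpha\|_1\le2\Delta^2d\}$. By (a), $\operatorname{card}V\le(4\Delta^2d+1)^\nu\le(5\Delta^2d)^{2h}$. □

The following theorem is our reduction to a bounded dimension.

**Theorem 5.** *Let a $q\times q$ matrix $B$ be a linear combination of $r$ equality matrices and let $\varepsilon>0$. There are $d$ and $C$, depending only on $q,r,\varepsilon$, such that for every $N$ the matrix $B^{\otimes N}$ has a placement in dimension $d$ on which it is represented by a network with at most $C\,2^{\varepsilon N}r^N$ units.*

**Proof.** Index the rows and columns of $B$ by $0,\dots,q-1$ and write $B_{u,v}=\sum_{s=1}^rc_s[\phi_s(u)=\psi_s(v)]$. After renaming the values, all $\phi_s,\psi_s$ map into $\{0,\dots,2q-1\}$. Let $\phi_0$ and $\psi_0$ be the identity. For $u=(u_1,\dots,u_N)$ and $v=(v_1,\dots,v_N)$,

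$$B^{\otimes N}_{u,v}=\sum_{s_1,\dots,s_N=1}^rc_{s_1}\cdots c_{s_N}\,[\phi_{s_i}(u_i)=\psi_{s_i}(v_i)\text{ for all }i].\tag{4}$$

Let $t$ be a large integer, independent of $N$. By the prime number theorem for arithmetic progressions, there is a prime $p\equiv1\pmod a$ between $(2q)^t$ and $2(2q)^t$. Divide the $N$ indices into $h:=\lceil N/t\rceil$ groups of sizes at most $t$, and put $b:=(r+1)t$.

Let $\xi_j(u)\in\mathbb F_p^b$ list the numbers $\phi_s(u_i)$ for $0\le s\le r$ and $i$ in the $j$-th group, padded with zeros. Define $\eta_j(v)$ in the same way from the $\psi_s$. With $\Phi$ from Proposition 4, the points

$$x_u:=\Phi(\xi(u)),\qquad y_v:=\Phi(\eta(v))$$

form a placement in dimension $d=O_{q,r}(t^2)$.

Fix $s_1,\dots,s_N$. If the $j$-th group is $\{i_0,i_1,\dots\}$, choose $\omega_j$ so that

$$\omega_j\cdot\xi_j(u)=\sum_l(2q)^l\phi_{s_{i_l}}(u_{i_l}).$$

This is the base-$2q$ expansion of an integer smaller than $p$, and the same holds for $\omega_j\cdot\eta_j(v)$. So the condition in (4) holds exactly when $\omega_j\cdot\xi_j(u)=\omega_j\cdot\eta_j(v)$ in $\mathbb F_p$ for all $j$. By Proposition 4, its indicator equals $\sum_{\gamma\in V}[w\cdot x_u-w\cdot y_v=\gamma]$.

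By (2), the sum (4) is a network with at most $2r^N(5\Delta^2d)^{2\lceil N/t\rceil}$ units. Since $d=O(t^2)$, we can fix $t$ so that $(5\Delta^2d)^{2/t}\le2^\varepsilon$. □

Thus a single Hadamard matrix of order $q$ which is a combination of fewer than $\sqrt q$ equality matrices suffices to get below the bound (1). One is provided by the classical partial spread construction [10].

**Corollary 1.** *There is $d$ such that for every $m=256^N$ some Hadamard matrix of order $m$ has a placement in dimension $d$ on which it is represented by a network with $O(m^{0.416})$ units.*

**Proof.** Take eight distinct lines $W_1,\dots,W_8$ through the origin of $\mathbb F_{16}^2$ and put

$$B_{u,v}:=1-2\sum_{s=1}^8[u-v\in W_s]+16\,[u=v],\qquad u,v\in\mathbb F_{16}^2.$$

This symmetric matrix has entries $\pm1$ and is a combination of ten equality matrices. Its eigenvectors are the additive characters. The trivial character has eigenvalue $16$. Any other character is trivial on at most one $W_s$, so it has eigenvalue $\pm16$. Hence $B$ and its Kronecker powers are Hadamard matrices. Apply Theorem 5 and note that $\log10/\log256<0.4153$. □

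## 4 Construction of Small Networks for Pseudo-Noise Matrices

Call a real factorization $B=LR$ *$D$-sparse* if each row of $L$ and each column of $R$ has at most $D$ nonzero entries. The next lemma is a standard hashing argument.

**Lemma 6.** *Let a $q\times q$ matrix $B$ have a $D$-sparse factorization whose nonzero entries take at most $Z$ distinct values. Then $B$ is a linear combination of at most $DZ^2\Lambda^2$ equality matrices, where $\Lambda:=\lceil\log_2(qD)\rceil+3$.*

**Proof.** Color the inner indices of the factorization independently and uniformly with $D$ colors. The support of a given row of $L$ or column of $R$ contains $\Lambda$ indices of a given color with probability at most $\binom D\Lambda D^{-\Lambda}\le1/\Lambda!<1/(2qD)$. Fix a coloring for which this never happens.

Take a color $c$, numbers $i,j\le\Lambda$, and nonzero values $\alpha,\beta$. Let $\phi(u)$ be the $i$-th index of color $c$ in the support of row $u$ of $L$, provided that it exists and the entry there is $\alpha$. Otherwise let $\phi(u)$ be a dummy symbol. Define $\psi(v)$ from column $v$ of $R$ using $j$, $\beta$, and a different dummy symbol. Summing $\alpha\beta[\phi(u)=\psi(v)]$ over all $c,i,j,\alpha,\beta$ counts each nonzero product in $(LR)_{u,v}$ exactly once. □

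Let $D(k)$ be the least $D$ for which $S_k$ has a $D$-sparse factorization, and put

$$\sigma:=\inf_{k\ge1}\frac{\log_2D(k)}k.$$

Ye [25, Theorem 14.6] proved that $D(k)=O(2^{0.3779k})$. On the other hand, the two factors of any factorization of $S_k$ have together at least $2\cdot2^{k(1+\sqrt2)/2}$ nonzero entries (see [25, Theorem 14.4] and the references there). Thus

$$0.207<\sigma\le0.3779.$$

The next theorem identifies $\sigma$ as the best exponent in a version of (1) that counts units for pseudo-noise matrices in all fixed dimensions. Part (i) is the known passage from networks to factorizations (cf. [21, 24]).

**Theorem 7.** *Let $M$ be a pseudo-noise or Sylvester-Hadamard matrix of order $m=2^k$.*

*(i) For every placement, every network representing $f_M$ has at least $m^\sigma/(k+2)$ units.*

*(ii) For every $\varepsilon>0$ there is $d$, independent of $m$, such that $M$ has a placement in dimension $d$ on which $f_M$ is represented by a network with $O_\varepsilon(m^{\sigma+\varepsilon})$ units. In particular, $O(m^{0.378})$ units suffice in a fixed dimension.*

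**Proof.** We may assume that $M=S_k$.

(i) The matrix of a perceptron has the form $1-2[\alpha(u)<\beta(v)]$. Preserving their order, replace the values of $\alpha$ and $\beta$ with integers having $k+1$ bits. Splitting according to the first differing bit writes $[\alpha(u)<\beta(v)]$ as a sum of $k+1$ equality matrices. So a network with $n$ units is a combination of at most $n(k+2)$ equality matrices. Each of them has a 1-sparse factorization, and hence $n(k+2)\ge D(k)\ge m^\sigma$.

(ii) Fix $k_0$ and a $D$-sparse factorization $S_{k_0}=LR$ with $D\le2^{(\sigma+\varepsilon/3)k_0}$. The factorization $S_{k_0l}=L^{\otimes l}R^{\otimes l}$ is $D^l$-sparse. Its entries are products of $l$ numbers from a fixed finite set, so they take $l^{O(1)}$ values. By Lemma 6, for a large fixed $l$, the matrix $B:=S_{k_0l}$ of order $q=2^{k_0l}$ is a combination of at most $q^{\sigma+2\varepsilon/3}$ equality matrices.

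Apply Theorem 5 with $\varepsilon/3$ and $N:=\lceil k/(k_0l)\rceil$, and restrict the placement to the submatrix $S_k$. As $q^N\le qm$, the network has $O(m^{\sigma+\varepsilon})$ units. □

For classification we obtain a smaller exponent, without using [25]. We cover pairs of vectors by Hamming spheres around their midpoints. Random covers of this kind are used in nearest-neighbor search [11] and for rectifier networks [9].

**Theorem 8.** *For every $\varepsilon>0$ there is $d$ such that every pseudo-noise or Sylvester-Hadamard matrix $M$ of order $m$ has a placement in dimension $d$ on which $f_M$ is classified by a network with $O_\varepsilon(m^{\log_2(5/4)+\varepsilon})$ units. In particular, $O(m^{0.322})$ units suffice in a fixed dimension.*

**Proof.** Let $k\ge1$, let $\delta$ be the Hamming distance on $\{0,1\}^k$, and put $\mu:=6k(k+1)(5/4)^k$. For each $t=0,\dots,k$ we first find a set $C_t\subset\{0,1\}^k$ with two properties:

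- if $\delta(u,v)=t$, then some $c\in C_t$ has $\delta(u,c)=\lfloor t/2\rfloor$ and $\delta(c,v)=\lceil t/2\rceil$;
- every sphere of radius $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$ contains at most $2\mu$ points of $C_t$.

Include each point independently with probability $\min\{1,3k/\binom t{\lfloor t/2\rfloor}\}$. A pair at distance $t$ has $\binom t{\lfloor t/2\rfloor}$ suitable points $c$, so the first property fails with probability at most $4^ke^{-3k}<1/2$. For either radius $\rho$ we have $2\rho\le t+1$. So the expected number of chosen points on a sphere is at most

$$3k(k+1)2^{-t}\binom k\rho\le6k(k+1)4^{-\rho}\binom k\rho\le\mu.$$

By the Chernoff bound, the second property fails with probability at most $2^{k+1}e^{-\mu/3}<1/2$. Hence $C_t$ exists.

Let $T:=2^{k+1}$. Using inner indices $(t,c)$ with $c\in C_t$, define $B:=LR$ by

$$L_{u,(t,c)}:=T^{-t}(-1)^{u\cdot c+c\cdot c}\,[\delta(u,c)=\lfloor t/2\rfloor],\qquad R_{(t,c),v}:=(-1)^{v\cdot c}\,[\delta(c,v)=\lceil t/2\rceil].$$

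We claim that $B$ has the same signs as $S_k$. Let $\delta(u,v)=t_0$. The terms of $B_{u,v}$ with $t<t_0$ vanish by the triangle inequality. At least one term with $t=t_0$ is nonzero. In each such term, $c$ lies on a shortest path from $u$ to $v$, so $(u-c)\cdot(v-c)=0$ and the term equals $T^{-t_0}(-1)^{u\cdot v}$. The terms with $t>t_0$ contribute at most $2^kT^{-t_0}/(T-1)<T^{-t_0}$ in absolute value. This proves the claim.

The factorization is $\lceil2(k+1)\mu\rceil$-sparse and has at most $2(k+1)$ distinct nonzero entries. By Lemma 6, $B$ is a combination of $k^{O(1)}(5/4)^k$ equality matrices. Fix $k$ so that this number is at most $2^{\varepsilon k/2}(5/4)^k$. The matrix $B^{\otimes N}$ has the same signs as $S_{kN}$. Apply Theorem 5 with $\varepsilon/2$ and $N:=\lceil(\log_2m)/k\rceil$, and restrict to the submatrix $S_{\log_2m}$. Finally, $\log_2(5/4)<0.32193$. □

## 5 Construction on the Boolean Cube

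So far we have chosen the points. Now let $X:=\{0,1\}^{2N}\times\{0,1\}^{2N}$ and $m:=4^N$. Divide the coordinates into $N$ blocks $(x_{2i-1},x_{2i},y_{2i-1},y_{2i})$. The *type* of the $i$-th block is the pair of bits

$$a_i:=x_{2i-1}\oplus y_{2i-1},\qquad b_i:=x_{2i}\oplus y_{2i}.$$

Let $n_\tau$ denote the number of blocks of type $\tau$, and define

$$f_N(x,y):=(-1)^{n_{11}}=\prod_{i=1}^N(1-2a_ib_i).$$

The $4\times4$ matrix of $f_1$ has exactly one entry $-1$ in each row and column, so it is a Hadamard matrix. The matrix of $f_N$ is its $N$-th Kronecker power. Each product $\prod_{i\in I}a_ib_i$ is the indicator of a flat, so expanding the product represents $f_N$ with $2\sqrt m$ units.

To get below $\sqrt m$, we interpolate by a polynomial on typical inputs, as Alman and Williams [3] did for matrix rigidity. The atypical inputs have to be covered by few flats, which is the purpose of the next lemma.

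**Lemma 9.** *For every type $\tau$ and every integer $0\le j\le N/14$, there are at most $\lceil3N2^{0.985N}\rceil$ flats which are contained in $\{n_\tau\le j\}$ and cover $\{n_\tau=j\}$.*

**Proof.** Complementing coordinates of $y$ is an affine map, so we may assume that $\tau=00$. On one block $(x_1,x_2,y_1,y_2)$ of type $(a,b)$, put

$$u:=x_1-y_1,\quad v:=x_2-y_2,\quad u':=x_1+y_1-1,\quad v':=x_2+y_2-1.$$

Then $|u|=a$, $|v|=b$, $|u'|=1-a$, and $|v'|=1-b$.

We choose at random a flat $A\subset\{0,1\}^4$ and an affine function $\ell$. First pick a row of the table with the given probability, and then pick uniformly one of its four, two, or four options. In all cases, $\ell\ge[\text{type}=00]$ on $A$. Say that a point is *caught* if it lies in $A$ and equality holds there. The last three columns give the conditional probability that a fixed point of the given type is caught.

| probability | $A$ | $\ell$ | $00$ | $10$ or $01$ | $11$ |
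|---|---|---|---|---|---|
| $10/70$ | $\{0,1\}^4$ | $1\pm u$ or $1\pm v$ | $1$ | $1/4$ | $1/2$ |
| $34/70$ | $u'=0$ or $v'=0$ | $0$ | $0$ | $1/2$ | $1$ |
| $26/70$ | $u=\pm v'$ or $v=\pm u'$ | $0$ | $0$ | $3/4$ | $0$ |

So a point of type $00$ is caught with probability $1/7$, and every other point with probability $39/70$.

Choose $(A_i,\ell_i)$ independently for the $N$ blocks. The points of $A_1\times\dots\times A_N$ satisfying $\sum_i\ell_i=j$ form a flat on which $n_{00}\le j$. A point with $n_{00}=j$ lies in this flat whenever all its blocks are caught. This has probability

$$(1/7)^j(39/70)^{N-j}\ge\bigl((1/7)^{1/14}(39/70)^{13/14}\bigr)^N\ge2^{-0.985N}.$$

With $\lceil3N2^{0.985N}\rceil$ independent flats, the point is missed with probability at most $e^{-3N}<16^{-N}$. As $\operatorname{card}X=16^N$, some choice covers all such points. □

**Theorem 10.** *The Hadamard function $f_N$ on the whole cube $\{0,1\}^{4N}$ is classified by a network with $O(m^{0.493})$ units, where $m=4^N$.*

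**Proof.** With $H$ denoting the binary entropy,

$$G:=\sum_{i\le3N/7}\binom Ni\le2^{H(3/7)N}\le2^{0.9853N}.$$

We build a list of flats for Lemma 1.

First, for each $a^*\in\{0,1\}^N$ with at least $4N/7$ ones and each $s\in\{0,\dots,2N\}$, take the set where

$$(a_1,\dots,a_N)=a^*,\qquad\sum_{i:\,a_i^*=1}(x_{2i}+y_{2i})=s.$$

It is a flat, because $a_i=0$ means $x_{2i-1}=y_{2i-1}$ and $a_i=1$ means $x_{2i-1}+y_{2i-1}=1$. On this flat, $f_N=(-1)^s$. There are $(2N+1)G$ such flats, and they cover $\{n_{10}+n_{11}\ge4N/7\}$.

Next, in the order $j=0,1,\dots,\lfloor N/14\rfloor$, append the flats from Lemma 9 for $\tau=11$ and $\tau=10$. Split each of them according to the value of $s':=\sum_i(x_{2i-1}+y_{2i-1})$. Suppose that a point lies in a flat belonging to $(\tau,j)$ and in no earlier flat. Then $n_\tau=j$, because all points with $n_\tau<j$ are already covered. As $s'\equiv n_{10}+n_{11}\pmod2$, the value of $f_N$ at this point is $(-1)^j$ for $\tau=11$ and $(-1)^{j+s'}$ for $\tau=10$. So the list satisfies the assumption of Lemma 1. This step adds $O(N^32^{0.985N})$ flats.

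Every remaining point has $n_{11}>N/14$, $n_{10}>N/14$, and $n_{10}+n_{11}<4N/7$. Hence

$$N/14<n_{11}<N/2.$$

Let $P$ be a polynomial of degree at most $3N/7$ with $P(j)=(-1)^j$ at all integers of this interval. Then $g:=P(\sum_ia_ib_i)$ equals $f_N$ at the remaining points. It is a linear combination of the $G$ products $\prod_{i\in I}a_ib_i$ with $\operatorname{card}I\le3N/7$, so it is a network with at most $2G$ units.

By Lemma 1, $f_N$ is classified with $O(N^32^{0.9853N})=O(m^{0.493})$ units. □

## 6 Discussion

The bound (1) holds for all the networks constructed above, after the classifiers are scaled so that $fg\ge1$. Their numbers of units are smaller than this bound by a power of $m$, so some of their output weights grow as a power of $m$. Thus the alternative in the conclusion of [16] is needed for the pseudo-noise matrices studied there. By Theorem 7, the best exponent for the number of units in their exact representations lies between $0.207$ and $0.378$, and determining it is the same problem as determining $\sigma$.

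Two questions remain open. The dimensions in Theorems 7 and 8 are large, while Theorem 2 excludes a saving only for $d\le2$. We do not know the least dimension in which $m^{1/2-\Omega(1)}$ units can suffice. On the whole Boolean cube, we obtained a saving only for classification of the function $f_N$. We do not know whether some Hadamard function on a whole cube can be represented exactly with $m^{1/2-\Omega(1)}$ units.

## References

[1] Alman, J.: Kronecker products, low-depth circuits, and matrix rigidity. In: Proc. STOC 2021

[2] Alman, J., Guan, Y., Padaki, A.: Smaller low-depth circuits for Kronecker powers. In: Proc. SODA 2023

[3] Alman, J., Williams, R.: Probabilistic rank and matrix rigidity. In: Proc. STOC 2017

[4] Amano, K.: On the size of depth-two threshold circuit for the inner product mod 2 function. In: Proc. LATA 2020

[5] Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Mathematische Annalen **296** (1993), 625–635

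[6] Bayer Fluckiger, E.: Upper bounds for Euclidean minima of algebraic number fields. Journal of Number Theory **121** (2006), 305–323

[7] Chattopadhyay, A., Mande, N. S.: A short list of equalities induces large sign rank. In: Proc. FOCS 2018

[8] Chen, L.: On the hardness of approximate and exact (bichromatic) maximum inner product. In: Proc. CCC 2018

[9] Chistikov, D., Iván, S., Lubiw, A., Shallit, J.: Fractional coverings, greedy coverings, and rectifier networks. In: Proc. STACS 2017

[10] Dillon, J. F.: Elementary Hadamard difference sets. PhD thesis, University of Maryland, 1974

[11] Dubiner, M.: Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. IEEE Trans. on Information Theory **56** (2010), 4166–4179

[12] Forster, J., Krause, M., Lokam, S. V., Mubarakzjanov, R., Schmitt, N., Simon, H. U.: Relations between communication complexity, linear arrangements, and computational complexity. In: Proc. FSTTCS 2001

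[13] Guruswami, V.: Constructions of codes from number fields. IEEE Trans. on Information Theory **49** (2003), 594–603

[14] Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., Turán, G.: Threshold circuits of bounded depth. Journal of Computer and System Sciences **46** (1993), 129–154

[15] Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. Journal of Combinatorial Theory A **69** (1995), 217–232

[16] Kůrková, V.: Limitations of one-hidden-layer perceptron networks. In: Proc. ITAT 2015, 167–171

[17] Kůrková, V.: Constructive lower bounds on model complexity of shallow perceptron networks. Neural Computing and Applications **29** (2018), 305–315

[18] Lenstra, H. W.: Codes from algebraic number fields. In: Mathematics and Computer Science II, North-Holland, 1986

[19] OpenAI: Planar point sets with many unit distances. Preprint, 2026

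[20] Saha, B., Xu, Y., Ye, C.: Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026

[21] Tomar, T. S.: Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026

[22] Tsfasman, M. A., Vlăduţ, S. G.: Infinite global fields and the generalized Brauer-Siegel theorem. Moscow Mathematical Journal **2** (2002), 329–402

[23] Williams, R.: On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In: Proc. SODA 2018

[24] Williams, R.: The orthogonal vectors conjecture and non-uniform circuit lower bounds. In: Proc. FOCS 2024

[25] Ye, L.: Depth-size tradeoffs for the Walsh-Hadamard transform. arXiv:2612.27217, 2026
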